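# Lower bounds for the Jacobi algorithm with constant weights or exact line search on graph-coupled convex problems: comparison with parallel coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far the averaging weight $1/M$ can be increased when the $M$ blocks of a smooth convex problem with separable constraints interact only along a graph. We consider the parallel coordinate descent method (PCDM) of Necoara and Clipici, and the Jacobi algorithm with exact local minimization to which they compare it. For PCDM the best constant weight is of order $1/\vartheta$, where $\vartheta$ is the Lovász number of the complement graph. The same holds for the Jacobi algorithm on quadratic costs. Our main result is that it fails almost completely on nonquadratic costs. For every large $M$ and every strong convexity parameter $0<\sigma\le M^{-5}$, we construct a problem on which PCDM reduces the optimality gap by a factor of three in $O(\ln^2M/\sigma)$ iterations. On the same problem the Jacobi algorithm, with any constant weight or with exact line search, either does not converge or needs $\Omega(M/(\sigma\ln^{18}M))$ iterations. On almost every graph there is such a problem with bounds $O(\sqrt M/\sigma)$ and $\Omega(M/(\sigma\ln^2M))$, and the latter is optimal up to a factor $O(\ln M)$.

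**Keywords:** parallel coordinate descent, Jacobi algorithm, lower bounds, Lovász number, distributed model predictive control.

## 1. Introduction

In cooperative distributed model predictive control (MPC), $M$ subsystems minimize a common convex cost, each under its own input constraints. In a primal decomposition method every subsystem proposes a new value for its block and then moves a fraction $w$ of the way towards it. With $w=1/M$ the iterates stay feasible and the cost decreases, so the method can be stopped early. In the Jacobi algorithm of [2] the proposal is an exact local minimizer. In Algorithm PCDM of Necoara and Clipici [1] it is one projected gradient step. The linear rate proved in [1] corresponds to order $M/\sigma$ iterations, where $\sigma$ is the strong convexity parameter. In the quadratic experiments of [1], the Jacobi algorithm needs fewer iterations than PCDM, although each is more expensive.

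Larger weights are known for structured problems. In [3, 4] the cost is a sum of convex terms, and the step size of parallel coordinate descent depends on the sparsity of these terms. In [5, 6] exact local minimization is analyzed with the weight $1/\chi$, where $\chi$ is the number of colours in a colouring of the blocks. The underlying inequality is called strengthened convexity in [6], where it is shown to reduce to a spectral condition for quadratic costs. In [7] the weight is chosen by backtracking. These results suggest two questions: what is the best weight that a coupling graph allows, and can an exact local solver always use it?

Our main contribution is a negative answer to the second question. As a benchmark, we first note that PCDM needs $O(\vartheta/\sigma)$ iterations, and that no constant weight above $2/\vartheta$ is safe on the whole class (Theorem 1). This is a short consequence of the formulas of Lovász [8] and the analysis in [1]. We then prove the following, for large $M$ and nonquadratic costs.

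* On almost every graph, and for $0<\sigma\le M^{-5}$, the Jacobi algorithm with a convergent constant weight or with exact line search can need $\Omega(M/(\sigma\ln^2M))$ iterations, although $\vartheta=\Theta(\sqrt M)$.
* Under the same restrictions it can need $\Omega(M/(\sigma\ln^{18}M))$ iterations on graphs with $\vartheta=O(\ln^2M)$. It never needs more than $O(M/\sigma)$ with the weight $1/M$, so this separation is the largest possible up to logarithms.
* On both families of graphs, constant weights $w_1,\dots,w_M$ that guarantee convergence of the Jacobi algorithm have a polylogarithmic sum. The normalization $\sum_iw_i=1$ of [2] is therefore nearly necessary.

We are not aware of an earlier separation of this kind. Our cost is a convex sum of nonconvex pairwise terms. That sparse convex functions need not split into sparse convex terms goes back to Griewank and Toint [9]. The line search example adapts the classical zigzagging of steepest descent. The graphs with small $\vartheta$ are random samples of Frankl–Rödl graphs [10]. Sampling a geometric graph in this way follows Feige, Langberg and Schechtman [11], and hypercontractivity was applied to an exact inner product constraint by Klartag and Regev [12].

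Section 2 presents the algorithms and their upper bounds. Section 3 proves the lower bound for graphs with a uniformity property, and Section 4 constructs such graphs. Section 5 discusses the consequences for MPC.

## 2. Parallel coordinate methods on a coupling graph

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|y\|_1=\sum_i|y_i|$, and $\mathbf 1$ for the vector of ones. As in [1], we consider the problem

$$f^*=\min_{u^1\in U^1,\dots,u^M\in U^M}f(u^1,\dots,u^M).\tag{1}$$

The sets $U^i$ are closed and convex, their product is $U$, and a minimizer $u_*$ exists. The function $f$ is convex and differentiable on the whole space, and $\nabla_if$ is $L_i$-Lipschitz in $u^i$. We put $\|u\|_L^2=\sum_iL_i\|u^i\|^2$ and let $\sigma\in[0,1]$ be the strong convexity parameter of $f$ in this norm. The matrix $E^i$ embeds block $i$ in the whole space.

Let $G$ be a graph on $\{1,\dots,M\}$ with at least one edge. We say that $f$ *conforms to* $G$ if $\nabla_if$ does not depend on $u^j$ whenever $i\ne j$ are not adjacent. We denote by $\chi$ the chromatic number of $G$ and by $\vartheta$ the Lovász number of its complement. By [8, Theorems 3 and 5],

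$$\begin{aligned}\vartheta&=\min\{t:\ Z\succeq0,\ Z_{ii}=t-1,\ Z_{ij}=-1\text{ for adjacent }i,j\}\\&=\max\{\lambda_{\max}(C):\ C\succeq0,\ C_{ii}=1,\ C_{ij}=0\text{ for nonadjacent }i\ne j\}.\end{aligned}\tag{2}$$

It is well known that $2\le\vartheta\le\chi\le M$.

### 2.1. Parallel coordinate descent

> **Algorithm PCDM.** Choose $u_0\in U$ and $w\in(0,1]$. For $k\ge0$:
> 1. In parallel, let $v^i(u_k)$ be the projection of $u_k^i-\nabla_if(u_k)/L_i$ onto $U^i$.
> 2. Set $u_{k+1}=u_k+w\,(v(u_k)-u_k)$.

The method of [1] has $w=1/M$. We write $\Delta_k=f(u_k)-f^*$ and $r_k=\|u_k-u_*\|_L$.

**Lemma 1.** *If $f$ conforms to $G$, then $f(u+d)\le f(u)+\langle\nabla f(u),d\rangle+\frac\vartheta2\|d\|_L^2$ for all $u,d$.*

*Proof.* Mollification preserves convexity, conformity and the constants $L_i$, so we may assume that $f$ is twice continuously differentiable. At any point, the matrix $B_{ij}=(d^i)^T\nabla^2_{ij}f\,d^j$ is positive semidefinite and vanishes at nonadjacent pairs. For $Z$ optimal in (2),

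$$0\le\operatorname{tr}(ZB)=\vartheta\sum_i(d^i)^T\nabla^2_{ii}f\,d^i-d^T\nabla^2f\,d.\tag{3}$$

Hence $d^T\nabla^2f\,d\le\vartheta\|d\|_L^2$, and Taylor's formula gives the claim. ∎

**Theorem 1.** *(i) If $f$ conforms to $G$, then PCDM with $w=1/\vartheta$ is a descent method and*

$$\Delta_k\le\frac{\vartheta}{\vartheta+k}\Big(\frac12r_0^2+\Delta_0\Big),\qquad\Delta_k\le\Big(1-\frac\sigma\vartheta\Big)^k\Delta_0.$$

*(ii) If $w>2/\vartheta$, then PCDM diverges on some strongly convex quadratic conforming to $G$. For every $w$ and every $\sigma\in(0,1)$, some such quadratic with parameter $\sigma$ and some $u_0\ne u_*$ give $\Delta_k=(1-w\sigma)^{2k}\Delta_0$.*

*Proof.* (i) The point $v(u)$ attains

$$Q(u)=\min_{v\in U}\ \langle\nabla f(u),v-u\rangle+\tfrac12\|v-u\|_L^2.$$

Lemma 1 gives $\Delta_{k+1}\le\Delta_k+wQ(u_k)$. Testing $v=u_k+\sigma(u_*-u_k)$ and using strong convexity, we get

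$$Q(u_k)\le-\sigma\Delta_k.\tag{4}$$

This proves descent and the linear rate. The function minimized in $Q$ is $1$-strongly convex, so

$$Q(u_k)+\tfrac12\|v(u_k)-u_*\|_L^2\le-\Delta_k+\tfrac12r_k^2.$$

Also $r_{k+1}^2\le(1-w)r_k^2+w\|v(u_k)-u_*\|_L^2$. Therefore $\Delta_{k+1}+\frac12r_{k+1}^2\le\Delta_k+\frac12r_k^2-w\Delta_k$. Summing and using descent gives the sublinear rate.

(ii) Take $C$ optimal in (2), and put $C'=(1-\tau)C+\tau I$ with $\tau>0$ so small that $w\lambda_{\max}(C')>2$. On the unconstrained cost $\frac12u^TC'u$ the iteration is $u_{k+1}=(I-wC')u_k$, which diverges from a top eigenvector.

For the second claim, let $\{1,2\}$ be an edge and use the cost

$$e_\sigma(u^1,u^2)=\tfrac12(u^1)^2+\tfrac12(u^2)^2+(1-\sigma)u^1u^2,\tag{5}$$

plus $\frac12(u^i)^2$ for each other block, started at zero. At $(t,-t)$ the cost is $\sigma t^2$, and one iteration multiplies $t$ by $1-w\sigma$. ∎

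### 2.2. The Jacobi algorithm

From now on $\sigma>0$, so that local minimizers are unique.

> **Jacobi algorithm.** Choose $u_0\in U$. For $k\ge0$:
> 1. In parallel, let $b^i(u_k)$ minimize $f$ over $U^i$, with the other blocks fixed at $u_k$.
> 2. Choose $w_k\in[0,1]$ and set $u_{k+1}=u_k+w_k\,(b(u_k)-u_k)$.

*Exact line search* means that $w_k$ minimizes $f(u_{k+1})$. The usual analysis rests on the strengthened convexity inequality [6]

$$f(u+wd)-f(u)\le w\sum_i\big(f(u+E^id^i)-f(u)\big).\tag{6}$$

For $d=b(u)-u$ the right side is at most $wQ(u)$. By (4), inequality (6) thus implies $\Delta_{k+1}\le(1-w\sigma)\Delta_k$, both for the weight $w$ and for exact line search. Inequality (6) holds in three cases:

* **(A)** $w\le1/\chi$. Changes of $f$ add within a colour class, and Jensen's inequality applies across the classes.
* **(B)** $w\le1/\omega$, and $f$ is a sum of convex terms that each involve at most $\omega$ blocks. Jensen's inequality applies to each term.
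* **(C)** $w\le1/\vartheta$, and $f$ is quadratic. This follows from (3).

On the examples of Theorem 1(ii) the two algorithms coincide. For quadratic costs they therefore have the same best weight and the same worst-case rate, up to constants.

## 3. A lower bound for nonquadratic costs

From now on $M$ exceeds a suitable absolute constant, and all implied constants are absolute. We set

$$\ell=\ln M,\qquad\varepsilon=\frac1{60\ell}.$$

For $\Lambda\ge1$, we call $G$ *$\Lambda$-uniform* if some positive multiple $K$ of its adjacency matrix satisfies

$$\big|y^TKy-(\mathbf 1^Ty)^2\big|\le\varepsilon\|y\|_1^2+\Lambda\|y\|^2\qquad\forall y\in\mathbb R^M.\tag{7}$$

### 3.1. A convex function with extreme local minimizers

The form $x^TKx$ imitates $(\mathbf 1^Tx)^2$, for which every block tries to cancel the contribution of all the others. This form is not convex. Adding a sufficient multiple of $\|x\|^2$ would repair convexity, but it would also shorten the local steps, as case (C) shows. We instead add a nonlinear term that supplies enough curvature at every point and changes the partial derivatives only a little.

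**Lemma 2.** *Let $G$ be $\Lambda$-uniform, let $W$ be a set of $m\ge100\Lambda$ vertices, and put $a=100\Lambda/m$. There are a nonempty set $V\subseteq W$ and an even function $g:\mathbb R^V\to\mathbb R$, conforming to $G$, such that:*

*(i) $g$ is $\frac12$-strongly convex in the Euclidean norm, and $\nabla g$ is Lipschitz with constant $O(M^4)$.*

*(ii) At every $x\in[a,1]^V$, the minimizer of $g$ over $[-1,1]$ along each coordinate is $-1$.*

*(iii) For some $\Gamma>0$, the function $\varphi(s)=g(s\mathbf 1)-g(0)$ satisfies $\Gamma s\le\varphi'(s)\le\frac43\Gamma s$ on $[0,1]$.*

*Proof.* By (7), the entries of $K$ indexed by $W\times W$ sum to at least $m^2/2$. Repeatedly delete a vertex whose row sum in the remaining matrix is below $m/4$. Each deletion lowers the total by less than $m/2$, so a nonempty set $V$ survives. We restrict $K$ to $V$. Its row sums are at least $m/4$, and (7) still holds.

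*Construction.* Put $p=1+1/\ell$ and $\eta=1/54$. For $|t|\le1$ define

$$h(t)=a(1+t^2/a^2)^{p/2},\qquad\rho(t)=(1+t^2/a^2)^{(p-1)/2}.$$

Since $a\ge1/M$, we have $1\le\rho\le(1+M^2)^{1/(2\ell)}\le3$. Differentiation gives

$$h'=\frac{pt}a\Big(1+\frac{t^2}{a^2}\Big)^{p/2-1},\qquad h''=\frac pa\Big(1+\frac{t^2}{a^2}\Big)^{p/2-2}\Big(1+(p-1)\frac{t^2}{a^2}\Big).$$

Consequently

$$h=\rho\sqrt{a^2+t^2},\qquad|h'|\le2\rho,\qquad hh'=pt\rho^2,\qquad hh''\ge\rho^2/\ell.\tag{8}$$

With $h$ applied coordinatewise, we define on the cube $[-1,1]^V$

$$g(x)=\frac12x^TKx+\frac\eta2h(x)^TKh(x)+\frac{11\Lambda}2\|x\|^2.\tag{9}$$

This function is even and conforms to $G$.

*Convexity on the cube.* Fix $x$ and a direction $z$. Put $y_i=\rho(x_i)|z_i|$, $\zeta_i=h'(x_i)z_i$ and $R=\varepsilon\|y\|_1^2+\Lambda\|y\|^2$. Then

$$z^T\nabla^2g(x)z=z^TKz+\eta\,\zeta^TK\zeta+\eta\sum_{i,j}K_{ij}h''(x_i)h(x_j)z_i^2+11\Lambda\|z\|^2.\tag{10}$$

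Since $|z_i|\le y_i$ and $|\zeta_i|\le2y_i$, inequality (7) gives $z^TKz\ge-R$ and $\zeta^TK\zeta\ge-4R$. In the double sum we pair $(i,j)$ with $(j,i)$ and apply the arithmetic-geometric mean inequality. By (8) and (7),

$$\sum_{i,j}K_{ij}h''(x_i)h(x_j)z_i^2\ge\frac1\ell\,y^TKy\ge\frac1\ell\|y\|_1^2-R.$$

Using $\|y\|\le3\|z\|$, we conclude that

$$z^T\nabla^2g(x)z\ge\frac{\|y\|_1^2}{54\ell}-\frac{59}{54}\Big(\frac{\|y\|_1^2}{60\ell}+9\Lambda\|z\|^2\Big)+11\Lambda\|z\|^2\ge\Lambda\|z\|^2.\tag{11}$$

*Extension to the whole space.* Multiply the formula for $h$ by a fixed smooth even cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. On $\mathbb R$ we then have $h\ge0$, $h=O(1)$, $h'=O(1)$ and $h''=O(1/a)$. Applying (7) to a sum of two coordinate vectors gives $K_{ij}\le4\Lambda$. So the Hessian of (9) has norm at most some $N=O(\Lambda M/a)=O(M^2)$ everywhere, and we take $N\ge1$.

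Now add to (9) the term $2N^2\sum_i\max(|x_i|-1,0)^2$, which vanishes on the cube. Take a point with no $|x_i|$ equal to $1$. Split $z=z_I+z_O$ according to whether $|x_i|<1$ or $|x_i|>1$. Estimate (11) remains valid for $z_I$, because the additional terms in the double sum of (10) are nonnegative. Hence

$$z^T\nabla^2g(x)z\ge\|z_I\|^2-2N\|z_I\|\|z_O\|+(4N^2-N)\|z_O\|^2\ge\tfrac12\|z\|^2.$$

The gradient is $5N^2$-Lipschitz and this bound holds almost everywhere, which proves (i).

*Local minimizers.* For $a\le t\le1$, (8) gives $h(t)\le3\sqrt2\,t\le\frac92t$. Also $|h'(-1)|\le6$. Let $x_i=-1$, with all other coordinates in $[a,1]$. Since $K_{ii}=0$,

$$\partial_ig(x)=\sum_jK_{ij}\big(x_j+\eta h'(-1)h(x_j)\big)-11\Lambda\ge\frac12\sum_jK_{ij}x_j-11\Lambda\ge\frac{am}8-11\Lambda>0.$$

By convexity this proves (ii).

Finally, put $\kappa=\mathbf 1^TK\mathbf 1$ and $\Gamma=\kappa+11\Lambda|V|$. By (8), $\varphi'(s)=\Gamma s+\eta\kappa ps\rho(s)^2$. Since $\eta p\rho^2\le1/3$, we obtain (iii). ∎

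### 3.2. Constant weights and exact line search

The next theorem uses one problem and one starting point for all the weight rules it covers.

**Theorem 2.** *Let $G$ be $\Lambda$-uniform, suppose that $\bar w:=800\Lambda/(M-2)\le1/4$, and let $0<\sigma\le M^{-5}$. There are a problem (1) conforming to $G$, with scalar blocks, interval constraints and parameter $\sigma$, and a point $u_0\ne u_*$ from which the Jacobi algorithm behaves as follows.*

*(i) With any constant weight $w\in[\bar w,1]$, it does not converge.*

*(ii) With any weights $w_k\in[0,\bar w]$, and also with exact line search,*

$$\Delta_k\ge\frac13\Delta_0\qquad\text{for all }k\le\frac1{4\bar w\sigma}.$$

*On the same problem, PCDM with $w=1/\vartheta$ has $\Delta_k<\Delta_0/3$ for all $k\ge2\vartheta/\sigma$.*

*Proof.* Let $\{1,2\}$ be an edge. Apply Lemma 2 to the other $M-2$ vertices, so that $a=\bar w/8\le1/32$. With $e_\sigma$ from (5), define

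$$f(u)=g(u^V)-g(0)+e_\sigma(u^1,u^2)+\frac12\sum_{i\notin V\cup\{1,2\}}(u^i)^2.$$

Define $t_0>0$ by $2\sigma^2t_0^2=4\Gamma a$. For $i\in V$ take $U^i=[-1,1]$, and let $L_i$ be the Lipschitz constant from Lemma 2(i). For the other blocks take $U^i=[-t_0,t_0]$ and $L_i=1$.

In the norm $\|\cdot\|_L$, the function $g$ has strong convexity parameter $\Omega(M^{-4})$, which exceeds $\sigma$. The function $e_\sigma$ has parameter exactly $\sigma$, and hence so does $f$. Since $f$ is even, $u_*=0$ and $f^*=0$.

Consider points with $u^V=\pm s\mathbf 1$, $(u^1,u^2)=(t,-t)$ and all other blocks zero. Their cost is $\varphi(s)+\sigma t^2$. If $a\le s\le1$, then Lemma 2(ii) and evenness show that a step with weight $w$ leads to $u^V=\mp s^+\mathbf 1$ and $(u^1,u^2)=(t^+,-t^+)$, where

$$s^+=w(1+s)-s,\qquad t^+=(1-w\sigma)t.\tag{12}$$

The formula for $t^+$ holds whatever the value of $u^V$. We start from $s_0=a$ and $t_0$.

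*Large constant weights.* Put $\hat s=w/(2-w)$, so that $\hat s\ge a$. By induction, (12) gives

$$s_k=\hat s+(w-1)^k(a-\hat s)\ge a.$$

Thus $u_k^V$ changes sign at every step and stays away from zero. This proves (i).

*Small weights.* If $w_0,\dots,w_{k-1}\le\bar w$ and $k\le1/(4\bar w\sigma)$, then

$$t_0^2\ge t_k^2\ge(1-2\bar w\sigma k)\,t_0^2\ge t_0^2/2.\tag{13}$$

Hence $\Delta_k\ge\sigma t_0^2/2$. Moreover $\varphi(a)\le\frac23\Gamma a^2$ and $\sigma t_0^2=2\Gamma a/\sigma$, so $\Delta_0\le\frac32\sigma t_0^2$. This gives $\Delta_k\ge\Delta_0/3$.

*Exact line search.* We show by induction that, for $k\le1/(4\bar w\sigma)$, we have $s_k\in[a,4a]$ and all earlier weights are at most $\bar w$. Assume this for $k$, so that (13) holds. The cost along the search line is strictly convex in $w$, with derivative

$$(1+s_k)\varphi'(s^+)-2\sigma^2t_k^2(1-w\sigma).$$

The values $s^+\in[a,4a]$ correspond to weights $w=(s^++s_k)/(1+s_k)\in(0,\bar w]$. At $s^+=a$ the derivative is at most

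$$\frac98\cdot\frac43\Gamma a-2\Gamma a\Big(1-\frac\sigma4\Big)<0.$$

At $s^+=4a$ it is at least $4\Gamma a(1+s_k)-4\Gamma a>0$. The minimizer therefore has $s_{k+1}\in[a,4a]$ and $w_k\le\bar w$. This completes the induction, and the bound for small weights applies.

The claim about PCDM follows from Theorem 1(i). ∎

Some upper bound on $\sigma$ is necessary here. For $d=b(u_k)-u_k$, local optimality and strong convexity give $\langle\nabla f(u_k),d\rangle\le-\sigma\|d\|_L^2$. Convexity and (4) give $\langle\nabla f(u_k),d\rangle\le Q(u_k)\le-\sigma\Delta_k$. By Lemma 1, the weight $\sigma/\vartheta$ then contracts the gap by the factor $1-\sigma^2/(2\vartheta)$. We have not optimized the exponent in $M^{-5}$.

The algorithm in [2] allows each subsystem its own constant weight $w_i$. Lemma 2 also limits this freedom.

**Theorem 3.** *Let $G$ be $\Lambda$-uniform and let $w_1,\dots,w_M\in(0,1]$. Suppose that the iteration $u_{k+1}^i=u_k^i+w_i(b^i(u_k)-u_k^i)$ converges from every feasible point, for every strongly convex problem (1) conforming to $G$. Then*

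$$\sum_{i=1}^Mw_i\le200\Lambda(1+\ln M).$$

*Proof.* Suppose that $m$ of the weights are at least $200\Lambda/m$. Then $m\ge200\Lambda$, so Lemma 2 applies to these vertices. Use the cost $g$ on $[-1,1]^V$ and decoupled quadratics on the other blocks. The point $x_i=w_i/(2-w_i)$ lies in $[a,1]^V$, so one iteration maps it to

$$(1-w_i)x_i-w_i=-x_i.$$

By evenness the iterates have period two, a contradiction. The $m$th largest weight is therefore below $200\Lambda/m$, and we sum over $m$. ∎

## 4. Uniform graphs with small Lovász number

### 4.1. Random graphs

**Lemma 3.** *A uniformly random graph on $M$ vertices is $O(\ell^2)$-uniform with probability tending to one.*

*Proof.* Let $K$ be twice the adjacency matrix and put $D=K-\mathbf 1\mathbf 1^T+I$. The matrix $D$ has zero diagonal and independent random signs above it. For a unit vector $y$, Hoeffding's inequality gives $\Pr(|y^TDy|>t)\le2e^{-t^2/4}$.

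Put $s=\lceil256\ell/\varepsilon^2\rceil$ and $t=4\sqrt{s\ell}$. The unit sphere of $\mathbb R^{2s}$ has a $\frac14$-net with at most $9^{2s}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. By a union bound, all principal submatrices of $D$ of order $2s$ have norm at most $8\sqrt{s\ell}$, except with probability at most $2(9M)^{2s}M^{-4s}$, which tends to zero.

We now use a standard splitting from compressed sensing. Sort the coordinates of $y$ by decreasing absolute value and cut them into consecutive groups $y_{(1)},y_{(2)},\dots$ of size $s$. Since $\|y_{(j+1)}\|\le\|y_{(j)}\|_1/\sqrt s$,

$$|y^TDy|\le8\sqrt{s\ell}\Big(\|y\|+\frac{\|y\|_1}{\sqrt s}\Big)^2\le16\sqrt{s\ell}\,\|y\|^2+\varepsilon\|y\|_1^2.$$

So (7) holds with $\Lambda=1+16\sqrt{s\ell}=O(\ell^2)$. ∎

### 4.2. Graphs with polylogarithmic Lovász number

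For a function $\alpha$ on $\{\pm1\}^n$, let $\hat\alpha(S)=\mathbb E[\alpha(x)\prod_{j\in S}x_j]$, with $x$ uniform. We use Bonami's hypercontractive inequality [13, Chapter 9]:

$$\sum_S\theta^{|S|}\hat\alpha(S)^2\le\big(\mathbb E|\alpha|^{1+\theta}\big)^{2/(1+\theta)},\qquad0\le\theta\le1.\tag{14}$$

**Lemma 4.** *For every large $M$ there is an $O(\ell^{18})$-uniform graph on $M$ vertices with $\vartheta=O(\ell^2)$.*

*Proof.* Put $\gamma=\varepsilon/10$, $\delta=M^{-3}$ and $k_0=\lceil5\ell\rceil$. Let $r$ be the least even integer with $r\ge200k_0/\gamma$, so that $r=O(\ell^2)$. Put $n=r^2$ and $d=n/2+r$, and note that $d$ is even.

Let $\mathcal X$ be the set of $x\in\{\pm1\}^n$ with $\prod_jx_j=1$, with uniform probability measure $\mu$. Write $x\sim y$ if $x$ and $y$ differ in exactly $d$ coordinates. By Stirling's formula this relation has density $\pi=\binom nd2^{1-n}=\Theta(1/r)$. Define

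$$D(x,y)=\pi^{-1}1_{x\sim y}-1,\qquad\text{so that }|D|\le1/\pi.$$

We will choose points $v_1,\dots,v_M\in\mathcal X$ and join $i$ to $j$ when $v_i\sim v_j$. Adjacent points have inner product $-2r$. Taking $Z_{ij}=\langle v_i,v_j\rangle/(2r)$ in (2) gives $\vartheta\le1+r/2=O(\ell^2)$. It remains to obtain (7).

*Step 1: large subsets of $\mathcal X$.* We claim that

$$\big|\mathbb E_{x\in A,\,y\in B}D(x,y)\big|\le\gamma\qquad\text{whenever }\mu(A),\mu(B)\ge\delta.\tag{15}$$

Put $\alpha=2^n1_A/|A|$ and $\beta=2^n1_B/|B|$. On $\{\pm1\}^n$ these functions have mean one and take values in $[0,M^4]$. Let $\xi$ be a uniformly random sign vector with exactly $d$ negative entries, and put $\nu_k=\mathbb E[\xi_1\cdots\xi_k]$. Fourier expansion gives

$$\Pr_{x\in A,\,y\in B}(x\sim y)=\frac\pi2\sum_S\nu_{|S|}\hat\alpha(S)\hat\beta(S).$$

A set $S$ and its complement contribute equally, because $A,B\subseteq\mathcal X$ and $d$ is even. Put $\alpha_k^2=\sum_{|S|=k}\hat\alpha(S)^2$, and define $\beta_k$ likewise. The left side of (15) is then at most

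$$\sum_{k=1}^{n/2}|\nu_k|\alpha_k\beta_k.\tag{16}$$

Multiplying $\sum_j\xi_j=-2r$ by $\xi_1\cdots\xi_k$ and taking expectations gives the Krawtchouk recurrence

$$(n-k)\nu_{k+1}=-2r\nu_k-k\nu_{k-1},\qquad\nu_0=1,\quad\nu_1=-2/r.$$

For $1\le j<k\le n/2$ it implies $|\nu_{j+1}|\le\frac4r|\nu_j|+\frac{2k}{r^2}|\nu_{j-1}|$. By induction $|\nu_j|\le(8\sqrt k/r)^j$ for $j\le k$. In particular,

$$|\nu_k|\le(8\sqrt k/r)^k,\qquad1\le k\le n/2.\tag{17}$$

The right side of (14) is at most $M^{8\theta}$. For $k\le k_0$, the choice $\theta=k/k_0$ gives $\alpha_k^2,\beta_k^2\le(5k_0/k)^k$. So the terms of (16) with $k\le k_0$ sum to at most $\sum_{k\ge1}(40k_0/r)^k\le\gamma/2$.

For the remaining terms, the recurrence gives

$$|\nu_{k+1}|\le\frac{2r+k}{n-k}\max(|\nu_k|,|\nu_{k-1}|).$$

The factor is at most $1$ for $k\le n/2-r$. It is at most $1+4/r$ for the fewer than $r$ other values of $k<n/2$. By (17), both $|\nu_{k_0}|$ and $|\nu_{k_0+1}|$ are at most $e^{-k_0}\le M^{-5}$. Hence $|\nu_k|\le e^4M^{-5}$ for $k_0<k\le n/2$. Parseval's identity gives $\sum_k\alpha_k\beta_k\le M^4$, so these terms sum to at most $e^4/M\le\gamma/2$. This proves (15).

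*Step 2: sampling.* Put $q=\lceil n/(\gamma\pi)^2\rceil$. To each tuple $(x_1,\dots,x_q)\in\mathcal X^q$ and each sign $\tau\in\{\pm1\}$ we associate

$$B=\Big\{y\in\mathcal X:\ \frac\tau q\sum_{l=1}^qD(x_l,y)>3\gamma\Big\}$$

and an exceptional set $X$. If $\mu(B)<\delta$, we take $X=B$. Otherwise we take

$$X=\{x\in\mathcal X:\ \tau\,\mathbb E_{y\in B}D(x,y)>\gamma\}.$$

In both cases $\mu(X)<\delta$, in the second by (15).

Draw $v_1,\dots,v_M$ independently from $\mu$. Fix a tuple of $q$ indices and a sign, and consider the exceptional set of the corresponding points. The probability that at least $q$ points with other indices fall in this set is at most $(M\delta)^q$. There are $2M^q$ choices, and $2M^q(M\delta)^q<1$. We can therefore fix a sample for which each such exceptional set contains $v_i$ for at most $2q$ indices $i$.

Put $s=\lceil2q/(\gamma\pi)\rceil$. Let $S,T\subseteq\{1,\dots,M\}$ have at least $s$ elements each, and fix a sign $\tau$. There are $i_1,\dots,i_q\in S$ such that

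$$\Big|\frac1q\sum_{l=1}^qD(v_{i_l},y)-\mathbb E_{i\in S}D(v_i,y)\Big|\le\gamma\qquad\forall y\in\mathcal X.\tag{18}$$

Indeed, by Hoeffding's inequality, independent uniform indices in $S$ fail with probability at most $2^ne^{-2q\gamma^2\pi^2}<1$. Let $B$ and $X$ belong to this tuple and to $\tau$.

Suppose that $\mu(B)\ge\delta$. By (18), $\tau\,\mathbb E_{i\in S,\,y\in B}D(v_i,y)>2\gamma$. But at most $2q$ indices have $v_i\in X$, so the same average is at most $\gamma+2q/(s\pi)\le2\gamma$. This contradiction shows that $\mu(B)<\delta$, and hence $X=B$.

By (18), all but $2q$ indices $j$ then satisfy $\tau\,\mathbb E_{i\in S}D(v_i,v_j)\le4\gamma$. Averaging over $j\in T$, for both signs, gives

$$\big|\mathbb E_{i\in S,\,j\in T}D(v_i,v_j)\big|\le5\gamma=\varepsilon/2.\tag{19}$$

*Step 3: from sets to vectors.* Let $K$ be the adjacency matrix divided by $\pi$. The matrix $\tilde D=K-\mathbf 1\mathbf 1^T$ has entries $D(v_i,v_j)$. By (19) and $|D|\le1/\pi$, sets $S,T$ of any size satisfy

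$$|1_S^T\tilde D1_T|\le\frac\varepsilon2|S||T|+\frac{\min(|S|,s)\,|T|+|S|\min(|T|,s)}\pi.$$

Write $y=\int_0^\infty(1_{\{y>t\}}-1_{\{y<-t\}})\,dt$. The sizes of these level sets integrate to $\|y\|_1$. Their sizes truncated at $s$ integrate to a sum of at most $2s$ of the numbers $|y_i|$, which is at most $\sqrt{2s}\,\|y\|$. Thus

$$|y^T\tilde Dy|\le\frac\varepsilon2\|y\|_1^2+\frac{2\sqrt{2s}}\pi\|y\|\|y\|_1\le\varepsilon\|y\|_1^2+\frac{4s}{\varepsilon\pi^2}\|y\|^2.$$

Finally, $q=O(\ell^{10})$ and $s=O(\ell^{13})$, so $\Lambda=4s/(\varepsilon\pi^2)=O(\ell^{18})$. ∎

### 4.3. Comparison of the two algorithms

With probability tending to one, a uniformly random graph has $\vartheta=\Theta(\sqrt M)$ [14] and $\chi=O(M/\ln M)$ [15]. Combining these facts with Theorems 1 and 2, case (A), and Lemmas 3 and 4 gives the following result.

**Theorem 4.** *Let $M$ be large and let $0<\sigma\le M^{-5}$. Over problems (1) with parameter $\sigma$ that conform to $G$, the worst-case number of iterations needed to reach $\Delta_k<\Delta_0/3$ satisfies the bounds below.*

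| Graph $G$ | PCDM, $w=1/\vartheta$ | Jacobi, lower bound | Jacobi, upper bound |
|---|---|---|---|
| Almost every graph | $\Theta(\sqrt M/\sigma)$ | $\Omega\big(M/(\sigma\ln^2M)\big)$ | $O\big(M/(\sigma\ln M)\big)$ |
| Graph of Lemma 4 | $O(\ln^2M/\sigma)$ | $\Omega\big(M/(\sigma\ln^{18}M)\big)$ | $O(M/\sigma)$ |

*The Jacobi lower bounds hold for exact line search and for every constant weight that converges on all these problems. The Jacobi upper bounds hold for exact line search and for the weight $1/\chi$.*

By Theorem 3, constant individual weights that always converge have sum $O(\ln^3M)$ on the first family and $O(\ln^{19}M)$ on the second.

## 5. Application to distributed MPC

The MPC formulation in [1] allows convex stage and terminal costs, and eliminating the states gives a problem of the form (1). Suppose that the resulting cost conforms to a graph $G$. Then PCDM can use the weight $1/\vartheta$, computed offline from $G$ by the semidefinite program in (2). Feasibility, descent and the communication pattern are unchanged. For quadratic costs the Jacobi algorithm can use the same weight.

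For general convex costs it cannot, because the problem of Theorem 2 is itself an instance of that formulation, although an artificial one. Take horizon one, and let the next state of one subsystem be the vector of all inputs. Give this subsystem the convex terminal cost $f(x)-\frac\sigma4\|x\|^2$. Give each input the stage cost $\frac\sigma4(u^i)^2$, and set all other costs to zero. The condensed cost is then $f$.

Start this problem at $s=a$ and $t=0$. By (12), a Jacobi step with any weight $w\ge\bar w$ gives $s^+>a$ and so increases the cost. The descent property used in stability proofs for suboptimal MPC is therefore lost.

The effect does not occur for $w\le1/\omega$ when the condensed cost is a sum of convex terms with at most $\omega$ blocks each, by case (B). Conversely, case (B) and Theorem 2(i) show that every decomposition of our cost into convex terms has a term involving more than $1/\bar w$ blocks. On the graphs of Section 4 this is $M$ divided by a power of $\ln M$, although the cost is a sum of pairwise terms.

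## 6. Conclusions

We have determined how far a coupling graph can improve the factor $M$ in the analysis of [1]. For PCDM with a constant weight, the best replacement is the Lovász number $\vartheta$, up to a constant. For the Jacobi algorithm with a constant weight or exact line search, the factor $M$ can survive up to logarithms on nonquadratic problems with $\sigma\le M^{-5}$, even when $\vartheta=O(\ln^2M)$. On such problems the cheaper local step also needs almost $M$ times fewer iterations. The bounds are asymptotic and their constants are large. They do not cover arbitrary adaptive weight sequences, momentum, or proximal regularization of the local problems.
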